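\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\newtheorem{example}[equation]{Example}
\newtheorem{examples}[equation]{Examples}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ #1.}

\title[Cyclical monotonicity in law]
{Kantorovich potentials without restriction on the cost: cyclical monotonicity in law}
\author{Claude}
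\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, infinite costs, Kantorovich potentials, cyclical monotonicity, lexicographic order}

\begin{document}

\begin{abstract}
When the cost takes infinite values, the optimality of a transport plan is not equivalent to the existence of Kantorovich potentials. We prove an equivalence which holds for every Borel cost and all marginals. A plan has Borel potentials with values in a lexicographically ordered vector space if and only if the cyclical monotonicity inequality holds on average along random chains whose two ends have the same law. For potentials with equality on a prescribed Borel set, a form of the Ambrosio--Pratelli example is the only obstruction. We also give exact criteria for real and for integrable potentials. As an application, we characterize the optimal plans when the displacements are confined to a strictly convex set and the first marginal is absolutely continuous.
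\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The main theorem of L\'eonard's paper \cite{L06} asserts that optimal plans are characterized by Kantorovich potentials, however large the set on which the cost is infinite. This is false as stated, see Examples \ref{ex}. We establish a corrected equivalence, which extends from lower semicontinuous costs to all Borel costs. The work has two parts.
\begin{itemize}
\item We decide when a Borel system of difference inequalities has a Borel solution, either everywhere or almost everywhere.
\item We deduce necessary and sufficient conditions for a transport plan to have potentials: finite ones in an ordered vector space, real ones, integrable ones, and ones which touch the cost on a given set such as the support of the plan.
\end{itemize}

\subsection*{The transport problem}
Throughout, $A$ and $B$ are Polish spaces, $c:A\times B\to[0,\infty]$ is Borel, and
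\[
D=\{c<\infty\}.
\]
A \emph{plan} is a Borel probability measure $\pi$ on $A\times B$. Its marginals are denoted by $\mu$ and $\nu$. We write $\varphi\oplus\psi(a,b)=\varphi(a)+\psi(b)$.

\begin{definition}
A plan, or any finite measure, is \emph{optimal} if its cost $\int c\,d\pi$ is finite and minimal among the measures with the same marginals.

A set $\Gamma\subset D$ is \emph{cyclically $c$-monotone} if $\sum_{i<n}c(a_i,b_i)\le\sum_{i<n}c(a_i,b_{i+1})$ whenever $(a_0,b_0),\dots,(a_n,b_n)=(a_0,b_0)$ belong to $\Gamma$. A plan is cyclically $c$-monotone if it is concentrated on a Borel set of this kind.

A plan $\pi$ is \emph{strongly $c$-monotone} if there are Borel functions $\varphi,\psi$ with values in $[-\infty,\infty)$ such that
\begin{equation}\label{pot}
\varphi\oplus\psi\le c\ \text{ everywhere},\qquad \varphi\oplus\psi=c\ \ \pi\text{-a.e.}
\end{equation}
\end{definition}

\subsubsection*{Known criteria}
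According to \cite{L06}, for lower semicontinuous $c$ a plan of finite cost would be optimal exactly when \eqref{pot} holds with real functions, measurable or not. These functions could then be taken integrable, with equality on $\supp\pi\cap D$. The later article \cite{L11} gives separate sufficient and necessary conditions of this type instead. The following variants of examples from \cite{BGMS} and \cite{AP} show what goes wrong. Both costs are lower semicontinuous.

\begin{examples}\label{ex}\
\begin{enumerate}
\item On $\R\times\R$, let $c(a,b)=1-\sqrt{1-(b-a)^2}$ if $|b-a|\le1$ and $c=\infty$ otherwise. Let $\mu,\nu$ be uniform on $[0,1]$ and $[1,2]$. The mean displacement is $1$, so the translation by $1$ is the only plan of finite cost, and it is optimal. Real functions satisfying \eqref{pot} would give $\psi(a+1)-\psi(a'+1)\ge\sqrt{a-a'}$ for all $a'<a$ in a subset of $[0,1]$ of full measure. Subdividing $[a',a]$ shows that this is impossible.

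\item On $(\R/\Z)^2$, with $\omega$ irrational, let $c(a,a)=1$, $c(a,a+\omega)=0$ and $c=\infty$ elsewhere. Let $\lambda_0,\lambda_1$ be the uniform probability measures on these two curves, let $h(a)=4\operatorname{dist}(a,\Z)$, and put
\[
\pi_r=\tfrac13\big[(h(a)+r)\lambda_0+(h(a)+1-r)\lambda_1\big],\qquad 0\le r\le1.
\]
These plans have the same marginals. No other plan with these marginals has finite cost, because a signed measure invariant under the rotation by $\omega$ is a multiple of Lebesgue measure. The cost of $\pi_r$ is $(1+r)/3$, so only $\pi_0$ is optimal. However, the axiom of choice gives a function with $\psi(a+\omega)=\psi(a)-1$, and with $\varphi=1-\psi$ every $\pi_r$ satisfies \eqref{pot}.
\end{enumerate}
\end{examples}

In the second example all the $\pi_r$ have the same null sets. Therefore \emph{no condition which depends on $\pi$ only through its marginals and its null sets can be equivalent to optimality}. This excludes \eqref{pot}, whatever the class of potentials.

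The basic positive result, which builds on \cite{Rus,AP,ST}, is the following.

\begin{theorem}[\cite{BGMS}]\label{known}
For plans of finite cost, strong $c$-monotonicity implies optimality, and optimality implies cyclical $c$-monotonicity. The three properties are equivalent if $\mu\otimes\nu(D)=1$. The last two are equivalent if $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set.
\end{theorem}

For general $D$, the closest results are of three kinds.
\begin{itemize}
\item[-] Strong $c$-monotonicity is characterized in \cite{BGMS} by robust optimality, and dual attainment is characterized in \cite{BLS} by truncations of $c$. Both conditions ask for an auxiliary measurable cost with suitable finiteness properties. A sufficient moment condition for integrable potentials is given in \cite{AP}.
\item[-] Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW1} characterize the sets which admit potentials, without measurability, by $c$-path-boundedness. By Example \ref{ex}(2), such potentials do not certify optimality.
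\item[-] Bianchini and Caravenna \cite{BC} split a cyclically $c$-monotone set into classes of points joined by cycles, and build potentials on each class. They obtain optimality under the hypothesis that the classes are compatibly arranged along a suitably measurable linear preorder.
\end{itemize}

\subsubsection*{A criterion without restriction}
We modify both sides of the equivalence. On one side, we enlarge the range of the potentials. For a countable ordinal $\alpha$, let $\V_\alpha$ be the Polish vector space of real families $(v_\xi)_{\xi\le\alpha}$, ordered lexicographically. We identify $\R$ with its \emph{last} coordinate axis, so that $\V_0=\R$, and we put $+\infty$ above all of $\V_\alpha$.

\begin{definition}[Lexicographic potentials]
\emph{Lexicographic potentials} are Borel maps $\Phi:A\to\V_\alpha$ and $\Psi:B\to\V_\alpha$, for some countable $\alpha$, such that $\Phi\oplus\Psi\le c$ everywhere. They are potentials \emph{for $\pi$} if $\Phi\oplus\Psi=c$ $\pi$-a.e., and \emph{for a set $\Gamma$} if $\Phi\oplus\Psi=c$ on $\Gamma$.
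\end{definition}

In Example \ref{ex}(1) one can take $\Phi(a)=(-a-1,1)$ and $\Psi(b)=(b,0)$.

On the other side, we test the plan against cycles which close only in law. A \emph{chain} is a finite sequence $z_i=(a_i,b_i)\in D$, $0\le i\le n$, such that $(a_i,b_{i+1})\in D$ for $i<n$. Its ends and its \emph{gain} are
\[
s=z_0,\qquad t=z_n,\qquad g=\sum_{i<n}\big[c(a_i,b_i)-c(a_i,b_{i+1})\big].
\]
A \emph{flow} is a finite Borel measure $Q$ on the set of chains of all lengths. It is a \emph{loop} if $s_\#Q=t_\#Q$. We speak of a \emph{$\pi$-flow} or a \emph{$\pi$-loop} if each $\pi$-null set is avoided by $Q$-almost every chain. Let $\FF(\pi)$ be the set of $\pi$-flows such that $s_\#Q\le\pi$ and $t_\#Q\le\pi$.

\begin{definition}[Monotonicity in law]
A plan $\pi$ with $\pi(D)=1$ is \emph{$c$-monotone in law} if $\int g^+dQ\le\int g^-dQ$ for every $\pi$-loop $Q$.
\end{definition}

Finally, let $\Z_2$ be the compact group of $2$-adic integers. An \emph{odometer} in a set $\Gamma$ consists of a continuous map $\theta:\Z_2\to\Gamma$ and a Borel family of chains $\zeta(p)$ in $\Gamma$, $p\ne-1$, such that $\zeta(p)$ goes from $\theta(p)$ to $\theta(p+1)$ with gain at least $1$. This is the mechanism of Example \ref{ex}(2), with $\Z_2$ in place of the circle and chains in place of single steps.

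\begin{theorem}\label{main}
Let $c:A\times B\to[0,\infty]$ be any Borel function and let $\pi$ be a plan with $\pi(D)=1$.
\begin{enumerate}[(a)]
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\pi$ has lexicographic potentials;
\item $\pi$ is $c$-monotone in law;
\item no nonzero $\pi$-loop satisfies $g\ge1$ almost everywhere.
\end{enumerate}
If $\pi$ has finite cost, they imply that $\pi$ is optimal.
\item A Borel set $\Gamma\subset D$, for instance $\supp\pi\cap D$, has lexicographic potentials if and only if it contains no odometer.
\item $\pi$ is strongly $c$-monotone if and only if
\[
\lim_{M\to\infty}\ \sup_{Q\in\FF(\pi)}Q(g>M)=0.
\]
\item Let $\pi$ have finite cost. It is strongly $c$-monotone with $\varphi\in L_1(\mu)$ and $\psi\in L_1(\nu)$ if and only if $\sup_{Q\in\FF(\pi)}\int g^+dQ<\infty$. This supremum is then the least possible value of $\|\psi\|_{L_1(\nu)}$.
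\end{enumerate}
\end{theorem}

\begin{remarks}\
\begin{enumerate}[a.]
\item One inequality now describes three notions. Cyclical monotonicity tests it on chains with $s=t$. Optimality tests it on one-step loops whose ends have law $\pi$ (Lemma \ref{onestep}). The existence of potentials amounts to testing it on all $\pi$-loops, including those whose length is not integrable.
\item The use of a linear order to prove optimality comes from \cite{BC}, where the order is part of the hypothesis. The new content of (a) and (b) is the construction of the order and of the potentials from a condition which is also necessary. Unlike the criteria of \cite{BGMS,BLS}, conditions (c) and (d) involve no auxiliary cost.
\item No single countable ordinal $\alpha$ serves for all costs (Example \ref{depth}). Under a strict Hall condition, real potentials suffice in (a), see Proposition \ref{hall}.
\item The two-sided bound $|\varphi\oplus\psi|\le c$, also asserted in \cite{L06}, is not considered here.
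\end{enumerate}
\end{remarks}

One motivation of \cite{L06} is to forbid transport outside a closed set. Theorem \ref{known} does not give an equivalence in this situation. For a natural class of closed sets, condition (iii) is easy to check, and the equivalence with plain optimality is restored.

\begin{corollary}\label{convex}
Let $K\subset\R^d$ be closed and strictly convex, and let $c$ be any Borel cost on $\R^d\times\R^d$ with $D=\{b-a\in K\}$. Let $\pi$ be a plan of finite cost whose first marginal is absolutely continuous. Then $\pi$ is optimal if and only if it is cyclically $c$-monotone, if and only if it has lexicographic potentials.
\end{corollary}

This covers relativistic costs, for which real potentials are obtained in \cite{BPP} under further hypotheses. Example \ref{ex}(1) falls under the corollary and has no real potentials.

\subsection*{An abstract system of inequalities}
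Once $\varphi$ is eliminated, \eqref{pot} becomes a system $U(y)\ge U(x)+w(x,y)$ indexed by the arrows of a Borel graph. Rockafellar's formula solves it when any point can be reached from any other. In general there are uncountably many classes of mutually accessible points, and no measurable choice of base points.

\subsubsection*{The strategy}
We do not use these classes. If the gain from one set to another is bounded, there is a Borel solution with values in $[-\infty,\infty]$ which is bounded below on the first set and above on the second. It cuts the space into three ordered parts, and solves the system on the middle one. We repeat this transfinitely. When no further cut makes progress, the unsolved part has so many chains of large gain that they can be assembled into an odometer, or into a loop.

\subsection*{Outline of the paper}
Section \ref{sec:abs} states the results on the abstract system. Section \ref{sec:mk} derives the results on transport from them, and Section \ref{sec:proofs} proves them. The Appendix lists the classical tools.

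\subsection*{Notation}
The image of a measure $Q$ under a map $f$ is $f_\#Q$, and $m|_Z$ is the restriction of $m$ to $Z$. A set is \emph{conull} if its complement is negligible. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. An extended real function $f$ is \emph{upper semianalytic} if the sets $\{f>r\}$, $r\in\R$, are analytic, and \emph{lower semianalytic} if $-f$ is upper semianalytic.

\section{The abstract system of inequalities}\label{sec:abs}

\subsection{Setting}
Let $X$ be a Borel subset of a Polish space. Let $R\subset X\times X$ be a Borel set of \emph{arrows} which contains the diagonal, and let $w:R\to\R$ be Borel and zero on the diagonal. We study
\begin{equation}\label{S}
U(y)\ge U(x)+w(x,y)\quad\text{for all }(x,y)\in R.\tag{$S$}
\end{equation}
A solution is \emph{real}, \emph{lexicographic} or \emph{extended} if its values lie in $\R$, in some $\V_\alpha$ or in $[-\infty,\infty]$, respectively. A solution \emph{on $Y\subset X$} refers to the arrows in $R\cap(Y\times Y)$.

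A chain is a sequence $\x=(x_0,\dots,x_n)$, $n\ge0$, with $(x_i,x_{i+1})\in R$ for $i<n$. We put $s(\x)=x_0$, $t(\x)=x_n$ and $g(\x)=\sum_{i<n}w(x_i,x_{i+1})$. The chains form a Borel subset of $\bigsqcup_nX^{n+1}$, and gains add under concatenation. System \eqref{S} says that $U(t)\ge U(s)+g$ for every chain. Flows, loops and odometers are defined as in the Introduction. So are $m$-flows, $m$-loops and $\FF(m)$, for a Borel probability measure $m$ on $X$.

\subsection{Statement of the abstract results}

\begin{theorem}[Solutions everywhere]\label{borel}
The following are equivalent:
\begin{enumerate}[(i)]
\item \eqref{S} has a Borel lexicographic solution;
\item $\int g^+dQ\le\int g^-dQ$ for every loop $Q$;
\item no nonzero loop satisfies $g\ge1$ almost everywhere;
\item $X$ contains no odometer.
\end{enumerate}
\end{theorem}

Two special cases have close predecessors. When $R$ is a preorder and $w$ is the indicator of its strict part, this is a form of Kanovei's linearization theorem \cite{Kan}. When $R$ is symmetric and $w$ is antisymmetric, \eqref{S} is a coboundary equation, for which see Miller \cite{Mil1}. The transfinite elimination in our proof follows the method described in \cite{Mil2}.

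\begin{theorem}[Solutions almost everywhere]\label{measure}
For any Borel probability measure $m$ on $X$, there are disjoint Borel sets $Y,Z$ with $m(Y\cup Z)=1$ such that:
\begin{enumerate}[(a)]
\item \eqref{S} has a Borel lexicographic solution on $Y$;
\item some $m$-loop $Q$ satisfies $s_\#Q=m|_Z$ and $g\ge1$ almost everywhere;
\item for every $m$-loop, almost every chain lies entirely in $Y$ or entirely in $Z$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Real solutions]\label{real}
Let $\mathcal U$ be the set of real Borel solutions on $m$-conull Borel sets.
\begin{enumerate}[(a)]
\item $\mathcal U\ne\emptyset$ if and only if $\sup_{Q\in\FF(m)}Q(g>M)\to0$ as $M\to\infty$.
\item $\inf_{U\in\mathcal U}\int|U|\,dm=\sup_{Q\in\FF(m)}\int g^+dQ$, and the infimum is attained if it is finite.
\end{enumerate}
\end{theorem}

Statement (a) is a one-sided counterpart of the tightness criterion for coboundaries of Moore and Schmidt \cite{MS}.

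\section{Application to the transport problem}\label{sec:mk}

\subsection{Statement of the further results}
The first result isolates the part of a plan whose optimality cannot be settled by potentials.

\begin{theorem}[Decomposition of a plan]\label{decomp}
Every plan $\pi$ of finite cost splits as $\pi|_Y+\pi|_Z$, where the Borel set $Y$ has lexicographic potentials, $\pi|_Z$ is the law of both ends of a $\pi$-loop with $g\ge1$ a.e., and $\pi$ is optimal if and only if $\pi|_Z$ is optimal.
\end{theorem}

The hypothesis of the next statement is the strong $c$-compatibility of \cite{ASW2}.

\begin{proposition}\label{hall}
Suppose that there are no Borel sets $A_1\subset A$, $B_1\subset B$ such that $0<\mu(A_1)=\nu(B_1)<1$ and $c=\infty$ on $A_1\times(B\setminus B_1)$. Then a plan on $D$ with marginals $\mu,\nu$ is strongly $c$-monotone if and only if it is $c$-monotone in law.
\end{proposition}

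Let $O$ be the interior of $D$. When $A=\R^d$, a \emph{cone} is a set
\[
C(e,r)=\{\tau v;\ 0<\tau<r,\ |v-e|<r\},\qquad |e|=1,\ 0<r<1,
\]
and we consider the following twist condition on $D$.
\begin{itemize}
\item[$(T)$] If $(a,b),(a,b')\in D$ and $b\ne b'$, there is a cone $C$ such that $(a+C)\times\{b\}\subset O$ and $(a-C)\times\{b'\}\subset O$.
\end{itemize}

\begin{theorem}[Characterization of the optimal plans]\label{optimal}
Let $\pi$ be a plan of finite cost.
\begin{enumerate}[(a)]
\item Suppose that $c$ is continuous as a map into $[0,\infty]$. Then $\pi$ is optimal if and only if $\supp\pi\cap D$ has lexicographic potentials.
\item Suppose that $A=\R^d$, that $(T)$ holds, and that $\mu$ vanishes on every Lipschitz graph over a hyperplane. Then $\pi$ is optimal if and only if it is cyclically $c$-monotone, if and only if it has lexicographic potentials.
\end{enumerate}
\end{theorem}

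Statement (a) is close to what the proofs in \cite{BGMS,BC} give. We include it because it restores the equality on the support claimed in \cite{L06}.

\subsection{Translation into the abstract setting}
We take $X=D$. There is an arrow from $(a,b)$ to $(a',b')$ if $(a,b')\in D$, and its weight is $c(a,b)-c(a,b')$. Chains and gains are then those of the Introduction.

\begin{lemma}\label{dict}
Let $\Gamma\subset D$ be Borel.
\begin{enumerate}[(a)]
\item $\Gamma$ has lexicographic potentials if and only if \eqref{S} has a Borel lexicographic solution on $\Gamma$.
\item The real Borel solutions on $\Gamma$ are the functions $U(a,b)=-\psi(b)$, where $\varphi,\psi$ are Borel and $[-\infty,\infty)$-valued, $\varphi\oplus\psi\le c$ everywhere, and $\varphi\oplus\psi=c$ on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given potentials of either kind, subtracting $\Phi(a)+\Psi(b)=c(a,b)$ from $\Phi(a)+\Psi(b')\le c(a,b')$ shows that $U(a,b)=-\Psi(b)$ is a solution on $\Gamma$.

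Conversely, let $U:\Gamma\to\V_\alpha$ be a Borel solution. Two points of $\Gamma$ with a common coordinate are joined by arrows in both directions. The two resulting inequalities show that $U(a,b)$ depends only on $b$, and that $U(a,b)+c(a,b)$ depends only on $a$. By Lemma \ref{sandwich}(b), there are Borel maps $\Phi,\Psi$ into $\V_\alpha$ with $\Phi(a)=U(a,b)+c(a,b)$ and $\Psi(b)=-U(a,b)$ on $\Gamma$. Thus $\Phi\oplus\Psi=c$ on $\Gamma$. By \eqref{S}, the Borel set $N=\{\Phi\oplus\Psi>c\}$ misses $A_0\times B_0$, where $A_0,B_0$ are the projections of $\Gamma$.

The projection of $N\cap(A\times B_0)$ on $A$ is analytic and disjoint from the analytic set $A_0$. Separation gives a Borel set $A'\supset A_0$ such that $N$ misses $A'\times B_0$. In the same way we get a Borel set $B'\supset B_0$ such that $N$ misses $A'\times B'$. For (a), add to $\Phi$ and $\Psi$ a new first coordinate, equal to $0$ on $A'$, respectively $B'$, and to $-1$ elsewhere. For (b), give them the value $-\infty$ outside $A'$ and $B'$.
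\end{proof}

The next observation underlies the ergodic approach of \cite{Bei}.

\begin{lemma}\label{onestep}
A finite measure $\gamma$ of finite cost is optimal if and only if $\int g\,dQ\le0$ for every flow $Q$ on chains $(z_0,z_1)$ such that $s_\#Q=t_\#Q=\gamma$.
\end{lemma}

\begin{proof}
The law $\gamma'$ of $(a_0,b_1)$ under such a $Q$ has the marginals of $\gamma$, and $\int g\,dQ=\int c\,d\gamma-\int c\,d\gamma'$. Every measure $\gamma'$ on $D$ with these marginals arises in this way: draw $(a_0,b_1)$ from $\gamma'$, then draw $b_0$ given $a_0$ and $a_1$ given $b_1$ from the two disintegrations of $\gamma$.
\end{proof}

\subsection{Potentials: proofs of the general criteria}

\begin{proof}[Proof of Theorem \ref{main}]\
\step{Proof of (a)} Under (i), every $\pi$-loop is a loop in the Borel set $\{\Phi\oplus\Psi=c\}$, so Lemma \ref{dict} and Theorem \ref{borel} give (ii). Clearly (ii) implies (iii). Under (iii), the set $Z$ of Theorem \ref{measure} for $m=\pi$ is negligible, and Lemma \ref{dict} applied to $Y$ gives (i). Optimality follows from (ii) and Lemma \ref{onestep}.

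\step{Proof of (b)} Combine Theorem \ref{borel} for $X=\Gamma$ with Lemma \ref{dict}(a).

\step{Proof of (c) and (d)} Combine Theorem \ref{real} with Lemma \ref{dict}(b). In (d), $\varphi$ is integrable as soon as $\psi$ is, since $\varphi(a)=c(a,b)-\psi(b)$ $\pi$-a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decomp}]
Take $Y,Z$ from Theorem \ref{measure} with $m=\pi$. In view of Lemma \ref{dict}, only the last assertion needs a proof. A restriction of an optimal plan is optimal. Conversely, let $\pi|_Z$ be optimal and let $Q$ be as in Lemma \ref{onestep} with $\gamma=\pi$. By Theorem \ref{measure}(c), $Q$ is the sum of a loop in $Y$ and of a loop with end laws $\pi|_Z$. The integral of $g$ is at most $0$ for the first by Theorem \ref{borel}, and for the second by Lemma \ref{onestep}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hall}]
A strongly $c$-monotone plan has lexicographic potentials by Lemma \ref{dict}, so it is $c$-monotone in law. Conversely, let $\pi$ be $c$-monotone in law, and take potentials $\Phi,\Psi$ for $\pi$ with values in $\V_\alpha$. For $\xi<\alpha$ we have $\Phi_\xi(a)=-\Psi_\xi(b)$ $\pi$-a.e.

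Let $\beta$ be the first $\xi<\alpha$ for which $\Phi_\xi$ is not $\mu$-a.e.\ constant, and $\beta=\alpha$ if there is none. There are conull Borel sets $A_0,B_0$ such that all coordinates of $\Phi\oplus\Psi$ before $\beta$ vanish on $A_0\times B_0$. If $\beta<\alpha$, then $\Phi_\beta(a)\le-\Psi_\beta(b)$ on $D\cap(A_0\times B_0)$. For a suitable $r$, the sets $A_1=A_0\cap\{\Phi_\beta>r\}$ and $B_1=\{-\Psi_\beta>r\}\cup(B\setminus B_0)$ then contradict the hypothesis. Hence $\beta=\alpha$, and $\Phi_\alpha,\Psi_\alpha$, changed to $-\infty$ outside $A_0,B_0$, satisfy \eqref{pot}.
\end{proof}

\begin{example}[No bound on the ordinal]\label{depth}
Fix a countable ordinal $\beta$ and order $A=B=[0,1]^{\beta+2}$ lexicographically. Let $c(a,b)$ be $0$, $1$ or $\infty$ according as $a<b$, $a=b$ or $a>b$. Let $\pi$ be the product Lebesgue measure placed on the diagonal. It has the potentials $\Phi(a)=(a,1)$, $\Psi(b)=(-b,0)$, but none with values in $\V_\beta$.

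Indeed, these would give a strictly increasing Borel map $U$ from a conull subset of $A$ to $\V_\beta$. We show by induction that $U_\xi$ is a.e.\ a function of $(a_\eta)_{\eta\le\xi}$. After removing a null set, the coordinates of $U$ before $\xi$ depend only on $(a_\eta)_{\eta<\xi}$. Fix these variables. Then $U_\xi$ is nondecreasing, so its ranges for the different values of $a_\xi$ span intervals with disjoint interiors. All but countably many of these ranges have at most one point, and Fubini's theorem completes the induction. Thus $U$ is a.e.\ independent of $a_{\beta+1}$, which contradicts its injectivity.
\end{example}

\subsection{Optimal plans: proofs of Theorem \ref{optimal} and Corollary \ref{convex}}
Let $\Gamma\subset D$ be Borel and cyclically $c$-monotone. Write $z\leadsto z'$ if a chain in $\Gamma$ goes from $z$ to $z'$. Let $(V_n)$ be a countable base of $B$, and let $G_n$ be the largest open subset of $A$ with $G_n\times V_n\subset D$. Define
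\begin{align*}
P_n&=\{z\in\Gamma;\ z\leadsto z'\text{ for some }z'\in\Gamma\cap(G_n\times B)\},\\
S_n&=P_n\cap(A\times V_n),\qquad I(z)=\{n;\ z\in P_n\}.
\end{align*}
The sets $P_n$ are analytic, and $z\leadsto z'$ implies $I(z)\supset I(z')$.

\begin{lemma}\label{avoid}
Let $Q$ be a loop in $\Gamma$ with $g\ge1$ a.e. Then $Q$-almost every chain avoids $\bigcup_nS_n$, and $I$ is constant along it.
\end{lemma}

\begin{proof}
Each $\1_{P_n}$ is nonincreasing along chains and has the same law at both ends. This gives the second assertion.

By construction, $z\leadsto z'$ for all $z,z'\in S_n$. If $S_n\ne\emptyset$, fix $y\in S_n$ and let $u(z)$ be the supremum of the gains of the chains in $\Gamma$ from $y$ to $z$, as in \cite{Rus}. Then $u$ is an upper semianalytic extended solution on $\Gamma$. It is finite on $S_n$, because points of $S_n$ are joined to $y$ in both directions and closed chains have gain at most $0$. Now $u(t)\ge u(s)+1$ a.e., while $u(s)$ and $u(t)$ have the same law. So $u(s)=u(t)\in\{-\infty,+\infty\}$ a.e. Hence $u$ is infinite at every point of almost every chain, and such a chain avoids $S_n$.
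\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Potentials imply optimality by Theorem \ref{main}, and optimality implies cyclical $c$-monotonicity by Theorem \ref{known}. So we assume that $\pi$ is cyclically $c$-monotone and produce potentials.

\step{Proof of (a)} By continuity, $\Gamma=\supp\pi\cap D$ is cyclically $c$-monotone. Since $D$ is open, each point of $\Gamma$ lies in some $G_n\times V_n$, hence in $S_n$. By Lemma \ref{avoid}, $\Gamma$ satisfies condition (iii) of Theorem \ref{borel}. Lemma \ref{dict} gives the potentials.

\step{Proof of (b)} Let $\Gamma\subset D$ be a conull cyclically $c$-monotone Borel set. Let $E$ be the set of those $z=(a,b)\in\Gamma\setminus\bigcup_nS_n$ which have a \emph{companion}, that is, a point $z'=(a',b')\in\Gamma$ with
\[
b'\ne b,\qquad (a,b')\in D,\qquad I(z')=I(z).
\]
A chain of nonzero gain has a step with $b_i\ne b_{i+1}$. So, by Lemma \ref{avoid}, almost every chain of a $\pi$-loop with $g\ge1$ meets $E$. By Theorem \ref{main}(a), it suffices to show that $E$ is $\pi$-negligible.

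Fix a countable family of cones such that every cone contains one of them. For $C$ in this family, let $E_C$ be the set of $z\in E$ having a companion for which the inclusions of $(T)$ hold with $C$. These sets cover $E$.

Suppose that $z=(a,b)$ and $\tilde z=(\tilde a,\tilde b)$ belong to $E_C$ and that $\tilde a-a\in C$. Let $\tilde z'=(\tilde a',\tilde b')$ be the corresponding companion of $\tilde z$. Since $a\in\tilde a-C$, we have $(a,\tilde b')\in D$. Hence $z\leadsto\tilde z'$ and $I(z)\supset I(\tilde z')=I(\tilde z)$. Since $\tilde a\in a+C$, we have $(\tilde a,b)\in O$, so $(\tilde a,b)\in G_n\times V_n$ for some $n$. Then $n\in I(\tilde z)\subset I(z)$, and $z\in S_n$. This contradicts $z\in E$.

Thus no difference of two points of the projection of $E_C$ on $\R^d$ lies in $C=C(e,r)$. If such a difference $x=\tau e+x^\perp$, with $x^\perp\perp e$, has length less than $r$, then $|\tau|\le|x^\perp|/r$. The projection is therefore covered by countably many Lipschitz graphs over $e^\perp$, and it is $\mu$-negligible.
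\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
We check $(T)$. Let $k=b-a$ and $k'=b'-a$ be distinct points of $K$, and let $e=(k-k')/|k-k'|$. By strict convexity their midpoint is interior to $K$. Hence, for small $r$, both $k-C(e,r)$ and $k'+C(e,r)$ lie in the interior of $K$. This is $(T)$.
\end{proof}

\section{The proofs of the results of Section \ref{sec:abs}}\label{sec:proofs}

\subsection{Preliminary results}

\begin{lemma}\label{law}
Let $\ell$ be a Borel map from $X$ to a countable lexicographic power of $\R$, nondecreasing along arrows. For any loop, $\ell$ is constant along almost every chain.
\end{lemma}

\begin{proof}
Suppose that $\ell_\xi(s)=\ell_\xi(t)$ a.e.\ for each of the countably many $\xi<\beta$. Then $\ell_\beta(s)\le\ell_\beta(t)$ a.e. These variables have the same law, so they are equal a.e. By induction $\ell(s)=\ell(t)$ a.e., and monotonicity concludes.
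\end{proof}

\begin{lemma}[Interpolation]\label{interp}
Let $S,T\subset X$ be analytic, and suppose that no chain from $S$ to $T$ has gain at least $1$. Then \eqref{S} has a Borel extended solution $u$ with $u\ge0$ on $S$ and $u\le1$ on $T$.
\end{lemma}

\begin{proof}
The function $\bar u(x)=\inf\{1-g(\x);\ s(\x)=x,\ t(\x)\in T\}$ is lower semianalytic. It satisfies $\bar u\ge0$ on $S$ and $\bar u\le1$ on $T$, and concatenation shows that it is an extended solution. Put
\[
Hf(y)=\sup\{f(x)+w(x,y);\ (x,y)\in R\}.
\]
Then $Hf\ge f$, and $f\le\bar u$ implies $Hf\le\bar u$. If $f$ is Borel, $Hf$ is upper semianalytic. By Lemma \ref{sandwich}(a), there is a Borel function $f_0\le\bar u$ with $f_0\ge0$ on $S$, and then there are Borel functions with $Hf_k\le f_{k+1}\le\bar u$ for all $k$. The function $u=\sup_kf_k$ has the required properties.
\end{proof}

The next proof combines the theorems of Kellerer and Koml\'os in the manner of \cite{BS}.

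\begin{lemma}[Domination]\label{dom}
Let $h\ge0$ be a Borel function on chains, unchanged when the last point of a chain is repeated. Suppose that $M_h=\sup_{Q\in\FF(m)}\int h\,dQ$ is finite. Then there are a conull Borel set $X'$ and Borel functions $f,f':X'\to[0,\infty)$ such that $\int(f+f')\,dm\le M_h$ and
\[
h\le f(s)+f'(t)\quad\text{for every chain in }X'.
\]
In particular, if $M_h=0$, then $h$ vanishes on all the chains in some conull Borel set.
\end{lemma}

\begin{proof}
Fix $n\ge2$ and add a point $*$ to $X$. Consider the measures $m_0=m_n=m+(2^n-1)\delta_*$ and $m_i=2^nm$ for $0<i<n$. Let $h_n$ be equal to $\min(h,n)$ on the $(n+1)$-tuples which are chains, and to $0$ on the others. The restriction to chains of any measure with marginals $m_0,\dots,m_n$ belongs to $\FF(m)$. So Kellerer's theorem gives bounded Borel functions $f^n_i$ with
\[
\sum_if_i^n(x_i)\ge h_n(x_0,\dots,x_n),\qquad\sum_i\int f_i^n\,dm_i\le M_h+1/n.
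\]
Since $\sum_i\inf f_i^n\ge0$, we can add constants of sum zero to obtain $f_i^n\ge0$.

The function $e_n=\sum_{0<i<n}f_i^n$ satisfies $\int e_n\,dm\le2^{-n}(M_h+1)$, so $e_n\to0$ a.e. Repeating the last point of a chain $\x=(x_0,\dots,x_k)$, we find for $n\ge k$
\[
\min(h(\x),n)\le f_0^n(x_0)+f_n^n(x_k)+\sum_{i=0}^ke_n(x_i).
\]
By Koml\'os' theorem, the Ces\`aro means of a subsequence of $(f_0^n,f_n^n)$ converge a.e.\ to a pair $(f,f')$. Fatou's lemma gives $\int(f+f')\,dm\le M_h$. Let $X'$ be the set where these means have finite limits and $e_n\to0$. For chains in $X'$, we average the last inequality and pass to the limit.
\end{proof}

\subsection{Stratifications}
A \emph{stratification} of $X$ is a triple $(\ell,Y,v)$ such that:
\begin{itemize}
\item[-] $\ell=(\ell_\xi)_{\xi<\alpha}$ is a Borel map from $X$ to $\R^\alpha$, with $\alpha$ countable, which is lexicographically nondecreasing along arrows;
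\item[-] $Y$ is a Borel set which is a union of level sets of $\ell$;
\item[-] $v:Y\to\R$ is Borel, and $v(y)\ge v(x)+w(x,y)$ for every arrow in $Y$ with $\ell(x)=\ell(y)$.
\end{itemize}
Then $(\ell,v)$ is a Borel solution on $Y$ with values in $\V_\alpha$. The trivial stratification has $\alpha=0$ and $Y=\emptyset$. The \emph{residual system} has $X\setminus Y$ as its space, and keeps only the arrows with $\ell(x)=\ell(y)$. Its chains are called \emph{residual}. We use three operations.

\smallskip\noindent\emph{Cut.} Let $u$ be a Borel extended solution of the residual system. Append to $\ell$ a last coordinate, equal to $-1$ on $\{u=-\infty\}$, to $1$ on $\{u=+\infty\}$, and to $0$ elsewhere in $X$. Add the set $\{|u|<\infty\}$ to $Y$, and extend $v$ by $u$ on it. An arrow along which the old $\ell$ is constant either lies in the old $Y$ or is residual, so the result is a stratification. A residual chain stays residual only if $u\equiv+\infty$ or $u\equiv-\infty$ along it.

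\smallskip\noindent\emph{Restriction.} A stratification restricts to a stratification of any Borel subset.

\smallskip\noindent\emph{Limit.} After a countable well-ordered succession of operations, take the intersection of the spaces, all the coordinates introduced so far, and the union of the sets $Y$ and of the functions $v$. The first coordinate at which two points differ is present at an earlier stage, so $\ell$ is nondecreasing along arrows. A level set which meets the new $Y$ lies in a level set contained in an earlier $Y$. Thus we again have a stratification.

\smallskip
None of these operations creates new residual chains.

\subsection{Solutions everywhere}

\begin{proof}[Proof of Theorem \ref{borel}]\
\step{Proof of (i)$\Rightarrow$(ii)} Write the solution as $(\ell,v)$, where $v$ is the last coordinate, and let $Q$ be a loop. By Lemma \ref{law}, $\ell(s)=\ell(t)$ a.e., so $\delta=v(t)-v(s)\ge g$ a.e. As in \cite{ST}, let $v_k$ be the truncation of $v$ to $[-k,k]$. Then $\delta_k=v_k(t)-v_k(s)$ has integral zero, and $\delta_k^\pm$ increases to $\delta^\pm$. Therefore
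\[
\int g^+dQ\le\int\delta^+dQ=\int\delta^-dQ\le\int g^-dQ.
\]

\step{Proof of (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)} The first implication is immediate. For the second, the image of the Haar measure of $\Z_2$ under the map $\zeta$ of an odometer is a nonzero loop with $g\ge1$.

\step{Proof of (iv)$\Rightarrow$(i)} Give $X$, and the Borel set of chains with $g\ge1$, finer Polish topologies with the same Borel sets, and fix complete metrics for them. An \emph{$n$-tower} consists of points $x_0,\dots,x_{2^n-1}$ of $X$ and, for each $j<2^n-1$, a chain $\x_j$ from $x_j$ to $x_{j+1}$ with gain at least $1$. Its \emph{bottom} is $x_0$ and its \emph{top} is $x_{2^n-1}$. The set $\TT_n$ of $n$-towers is a separable metric space for the maximum of the distances between components. Fix a countable base of each $\TT_n$. An $(n+1)$-tower is made of two $n$-towers, its \emph{halves}, and of a chain from the top of the first to the bottom of the second.

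Given a stratification, the towers of the residual system are called residual. They form Borel sets. A basic open set $W\subset\TT_n$ is \emph{alive} if it contains a residual tower. It is \emph{terminal} if it is alive and no residual $(n+1)$-tower has both halves in $W$.

Let $W$ be terminal. Let $S$ be the set of tops, and $T$ the set of bottoms, of the residual towers in $W$. These sets are analytic, and no residual chain from $S$ to $T$ has gain at least $1$. Apply Lemma \ref{interp} to the residual system and cut with the resulting function $u$. Each of these towers has $u\le1$ at its bottom and $u\ge0$ at its top, so it is no longer residual. Hence $W$ is not alive after the cut, nor at any later stage.

Start from the trivial stratification. Perform such a cut whenever a terminal set exists, and take limits at limit stages. Each cut uses a different basic set, so the process stops at a countable stage. We obtain a stratification $(\ell,Y,v)$ with no terminal set. If $Y=X$, then (i) holds. Suppose that $Y\ne X$. We construct an odometer.

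There is a residual $0$-tower, hence an alive set $W_0\subset\TT_0$ of diameter at most $1$. An alive set $W_n\subset\TT_n$ is not terminal, so some residual $(n+1)$-tower has both halves in $W_n$. Choose a basic neighbourhood $W_{n+1}$ of this tower, of diameter at most $2^{-n-1}$, all of whose elements have both halves in $W_n$. It is alive, so the construction goes on. Pick a tower in each $W_n$, with points $x^n_j$ and chains $\x^n_j$.

For $p\in\Z_2$, let $p_n\in\{0,\dots,2^n-1\}$ be its residue modulo $2^n$. Since $p_{n+1}\in\{p_n,p_n+2^n\}$, the point $x^{n+1}_{p_{n+1}}$ is the point of index $p_n$ of a tower in $W_n$. It is therefore within $2^{-n}$ of $x^n_{p_n}$. So $\theta(p)=\lim_nx^n_{p_n}$ exists, and $\theta$ is continuous as a uniform limit of locally constant maps.

If $p\ne-1$, then $p_n<2^n-1$ and $(p+1)_n=p_n+1$ for all large $n$. By the same estimate, the chains $\x^n_{p_n}$ converge to a chain $\zeta(p)$ of gain at least $1$, and $\zeta$ is Borel. The maps $s,t$ are continuous for the original topologies, so $\zeta(p)$ goes from $\theta(p)$ to $\theta(p+1)$. This contradicts (iv).
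\end{proof}

\subsection{Solutions almost everywhere}

\begin{proof}[Proof of Theorem \ref{measure}]
Fix a dense sequence $(e_j)_{j\ge1}$ in the unit ball of $L_2(m)$. To a stratification of a conull Borel set, attach the number
\[
\kappa=m(Y)+\sum_j2^{-j}\big\|E_m[e_j\mid\ell]\big\|_2^2.
\]
Cuts, restrictions to conull sets and limits do not decrease $\kappa$. A cut increases it strictly if it increases $m(Y)$, or if it enlarges the $\sigma$-field of $\ell$ modulo null sets. There is no strictly increasing $\omega_1$-sequence of real numbers. Transfinite recursion therefore gives a stratification $(\ell,Y,v)$ of a conull Borel set $X_0$ which is \emph{maximal}: no restriction to a conull set followed by a cut increases $\kappa$.

Put $Z=X_0\setminus Y$. Then (a) holds, and (c) follows from Lemma \ref{law} applied on $X_0$.

For (b), let $\mathcal Q$ be the set of $m$-flows which are concentrated on residual chains with $g\ge1$ and whose two end laws are at most $m|_Z$. Choose flows $Q_k\in\mathcal Q$ successively, so that $Q_1+\dots+Q_k\in\mathcal Q$ and the mass of $Q_k$ is at least half the supremum of the masses allowed by this requirement. These masses tend to $0$. Hence $Q=\sum_kQ_k$ belongs to $\mathcal Q$, and $Q+Q'\notin\mathcal Q$ for every nonzero $Q'\in\mathcal Q$. Write
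\[
m|_Z-s_\#Q=fm,\qquad m|_Z-t_\#Q=f'm,
\]
with Borel functions $f,f'\ge0$ vanishing outside $Z$. Since $\ell(s)=\ell(t)$ on residual chains,
\begin{equation}\label{same}
\ell_\#(fm)=\ell_\#(f'm).
\end{equation}
It remains to show that $f=f'=0$ a.e.

Let $\mathcal B$ be the set of residual chains with $g\ge1$ from $S=\{f>0\}$ to $T=\{f'>0\}$. Suppose that an $m$-flow $Q''$ charges $\mathcal B$, and let $q,q'$ be the densities of its end laws. For large $k$, the restriction of $Q''/k$ to
\[
\mathcal B\cap\{q(s)\le kf(s),\ q'(t)\le kf'(t)\}
\]
is nonzero, and its end laws are at most $fm$ and $f'm$. It could be added to $Q$, which is impossible. Thus Lemma \ref{dom} applies to $h=\1_{\mathcal B}$ with $M_h=0$. It gives a conull Borel set $X'\subset X_0$ which contains no chain of $\mathcal B$.

Restrict the stratification to $X'$. Lemma \ref{interp} gives a Borel extended solution $u$ of the new residual system, with $u\ge0$ on $S\cap X'$ and $u\le1$ on $T\cap X'$. Cut with $u$. By maximality, the set $\{|u|<\infty\}$ is negligible, and $F=\{u=+\infty\}$ is $\ell$-measurable modulo null sets. Up to null sets, $F$ then contains $S$ and misses $T$. By \eqref{same},
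\[
\int f\,dm=\int_Ff\,dm=\int_Ff'\,dm=0,
\]
and $\int f'\,dm=\int f\,dm=0$ as well. So both end laws of $Q$ are equal to $m|_Z$.
\end{proof}

\subsection{Real solutions}

\begin{proof}[Proof of Theorem \ref{real}]
If $U\in\mathcal U$ and $Q\in\FF(m)$, then $g^+\le U^+(t)+U^-(s)$ $Q$-a.e. Hence $Q(g>M)\le m(|U|>M/2)$ for $M>0$, and $\int g^+dQ\le\int|U|\,dm$. This gives one half of each statement.

For the other half, suppose that there are finite Borel functions $F,F'\ge0$ on a conull Borel set $X'$ such that
\begin{equation}\label{bound}
g\le F(s)+F'(t)\quad\text{for every chain in }X'.
\end{equation}
Define $U(x)=\sup\{g(\x)-F(s(\x))\}$, the supremum being taken over the chains $\x$ in $X'$ which end at $x$. This is a solution on $X'$, and $-F\le U\le F'$. Being upper semianalytic, it is Borel on a smaller conull Borel set. So we obtain an element of $\mathcal U$ with $|U|\le F+F'$.

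\step{Proof of (a)} Choose $0<M_1<M_2<\cdots$ such that $Q(g>M_k)\le2^{-k}$ for all $Q\in\FF(m)$, and apply Lemma \ref{dom} to $h=\sum_k\1_{\{g>M_k\}}$. Since $h<k$ implies $g\le M_k$, we get \eqref{bound} with $F=M_{\lfloor2f\rfloor+1}$ and $F'=M_{\lfloor2f'\rfloor+1}$.

\step{Proof of (b)} If the supremum is finite, Lemma \ref{dom} with $h=g^+$ gives \eqref{bound} with $\int(F+F')\,dm\le\sup_{Q\in\FF(m)}\int g^+dQ$.
\end{proof}

\appendix
\section{Tools from measure theory and descriptive set theory}

We use the following classical results.
\begin{itemize}
\item[-] A Borel subset of a Polish space has a finer Polish topology with the same Borel sets. Analytic sets are universally measurable, and two disjoint analytic sets are separated by a Borel set. See \cite{Kec}.
\item[-] \emph{Kellerer's theorem} \cite{Kel}; see also \cite[Section 2]{BGMS}. Let $m_0,\dots,m_n$ be finite measures of equal mass on standard Borel spaces, and let $h$ be a bounded Borel function on the product. The supremum of the integrals of $h$ over the measures with these marginals equals the infimum of $\sum_i\int f_i\,dm_i$ over the bounded Borel functions with $\sum_if_i(x_i)\ge h(x_0,\dots,x_n)$ everywhere.
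\item[-] \emph{Koml\'os' theorem} \cite{Kom}. A bounded sequence in $L_1(m)$ has a subsequence all of whose subsequences have almost everywhere convergent Ces\`aro means.
\end{itemize}

The following consequence of the separation theorem is standard.

\begin{lemma}\label{sandwich}
All spaces below are standard Borel.
\begin{enumerate}[(a)]
\item If $f_1$ is upper semianalytic, $f_2$ is lower semianalytic and $f_1\le f_2$, there is an extended real Borel function $f$ with $f_1\le f\le f_2$.
\item Let $p:X\to X'$ and $U:X\to\V_\alpha$ be Borel, with $U$ constant on the fibres of $p$. Then $U=U'\circ p$ for some Borel map $U':X'\to\V_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose for each rational $r$ a Borel set $E_r$ which contains $\{f_1>r\}$ and misses $\{f_2<r\}$, and put $f(x)=\sup\{r;\ x\in E_r\}$. For (b), treat each coordinate $U_\xi$ separately. Apply (a) to the supremum and the infimum of $U_\xi$ over $p^{-1}(x')$, and replace infinite values by $0$.
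\end{proof}

\end{document}
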